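# Sample Complexity of Learning from Adaptive Sources: An Optimal Reduction to I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees in statistical learning are proved for i.i.d. data, whereas data produced by a Markov chain, a controller or an adversary depend on their own past. The standard general-purpose remedies discard most of the sample. This paper determines the cost of keeping all of it. Suppose that the conditional law of each observation, given the past, lies in an unknown convex set of distributions of dimension $D$. We prove that the law of $n$ randomly shuffled observations is at most $\binom{n+D}{D}$ times a mixture of i.i.d. laws from the same set. Consequently, the i.i.d. guarantee of any learner carries over to adaptive data, with $\log(1/\delta)$ increased by $O(D\log n)$ and without any mixing assumption. The exponent $D$ is optimal, and a polynomial factor is possible only in finite dimension. For Markov chains of rank $d$ and mixing time $\tau$, we obtain the minimax sample complexity $\widetilde\Theta((V+\tau d)/\epsilon^2)$ for classes of VC dimension $V\ge d$, where blocking gives $\widetilde O(\tau V/\epsilon^2)$. We also obtain polylogarithmic online mistake bounds for classes without uniform convergence.

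## 1 Introduction

Many learning guarantees rely on independence in an essential way. Optimal learners for multiclass and partial concept classes, for instance, are analyzed through leave-one-out symmetry (Aden-Ali et al., 2023). Yet data are often collected sequentially: a hidden state drifts, an agent acts on what it has learned, or a curriculum changes in response to earlier examples. This motivates *black-box reductions*, which transfer an i.i.d. guarantee to dependent data without reopening its proof.

The standard reduction is blocking (Yu, 1994), which retains about one observation per mixing time. It divides the sample size by the mixing time and says nothing about processes that do not mix. This loss is unavoidable for worst-case Markov chains (Nagaraj et al., 2020). Analyses that avoid it on more benign processes are tailored to a particular loss and estimator (Ziemann et al., 2024).

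In many models, however, the past affects the next observation only through a few linear coordinates. Hidden Markov models and low-rank Markov decision processes (MDPs) are examples. When the conditional laws are mixtures of finitely many fixed distributions, counting how often each is used gives a reduction with polynomial overhead. That argument fails for general convex sets already in dimension two. This leaves the following question:

> *For which families of conditional laws does every i.i.d. guarantee transfer to adaptive data without discarding samples, and at what cost?*

### 1.1 Main contribution

We answer this question for all closed convex families, over arbitrary sample spaces.

- We show that a shuffled sample from any adaptive source of dimension $D$ is dominated by $\binom{n+D}{D}$ times a mixture of i.i.d. laws (cf. Theorem 1). Hence any learner, run on shuffled data, keeps its i.i.d. guarantee up to an additive $O(D\log n)$ in the confidence term (cf. Theorem 2).
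- We prove a converse. The overhead is polynomial in $n$ if and only if the family is finite-dimensional. For every family of dimension $D$, it is $\Theta(n^D)$ once the observations include an independent continuous feature (cf. Theorem 3).
- For Markov chains of rank $d$, the mixing time multiplies only $d+\log(1/\delta)$, and the complexity of the learning problem enters additively (cf. Corollary 1). This is minimax optimal up to a logarithm in one term (cf. Theorem 4).
- Every realizable learner with i.i.d. rate $O((V+\log(1/\delta))/n)$ yields an online learner with $O(D(V+D\log n)\log n)$ expected mistakes (cf. Corollary 2). The reduction also covers Gaussian perturbations of bounded adaptive sequences (cf. Corollary 3).

Table 1 compares the available reductions.

| Reduction | Source | Applies to | Cost |
|---|---|---|---|
| Blocking (Yu, 1994) | mixing time $\tau$ | any learner | $n$ divided by $\widetilde O(\tau)$ |
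| Coupling (Haghtalab et al., 2021) | adaptive, $\sigma$-smooth | monotone set functions | i.i.d. sample larger by a factor $\widetilde O(1/\sigma)$ |
| Counting types | mixtures of $M$ fixed laws | any learner | $O(M\log n)$ added to $\log(1/\delta)$ |
| **This work** | adaptive, dimension $D$ | any learner | $O(D\log n)$ added to $\log(1/\delta)$ |
| **Lower bound (this work)** | adaptive, dimension $D$ | symmetric failure events | $D\log n-O(1)$ added to $\log(1/\delta)$ |

*Table 1: Reductions from dependent to i.i.d. data. One always has $D\le M-1$, and $M$ can be infinite when $D=2$.*

### 1.2 Related works

**Learning from dependent data.** Ziemann et al. (2024) move the mixing time out of the leading term for empirical risk minimization with the square loss, under a norm-equivalence condition on the class. In tabular offline reinforcement learning, Li et al. (2024) restore independence by trimming the number of visits to each state, which requires states to repeat. Our reduction places no condition on the learner beyond its i.i.d. guarantee.

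**Adaptive adversaries.** Our model is the distributionally constrained adversary of Rakhlin et al. (2011); see Blanchard and Kpotufe (2025) for its learnability theory. Brandão et al. (2020) show that such adversaries do not change the error exponents of tests between convex sets. For smooth adversaries with an unknown base measure, the regret bounds for VC classes are of order $\sqrt n$ (Block et al., 2024; Blanchard, 2025). Wu et al. (2023) obtain polylogarithmic regret for VC classes and mixable losses when the adversary uses a bounded number of distinct distributions. Blanc and Valiant (2024) give a black-box reduction for a different adversary, who corrupts a sample after seeing all of it, at the cost of a polynomial increase in sample size.

**Shuffling and de Finetti reductions.** Polynomial domination by i.i.d. mixtures goes back to Ahlswede's (1986) robustification technique and to the de Finetti reductions of Christandl et al. (2009) and Arnon-Friedman and Renner (2015). Lancien and Winter (2017) and Lami (2025) give constrained versions. The polynomial factors in this literature depend on the number of states, the alphabet size or the local dimension. Ours depends only on the dimension of the constraint set.

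The closest statistical results are those of Tang and Polyanskiy (2023) and Han and Niles-Weed (2024), who compare shuffled *independent* observations with i.i.d. ones. Under non-singularity conditions, they bound the divergence independently of $n$. Theorem 3 shows that such bounds fail under adaptivity. Our proof borrows the uniform prior of Cover's (1991) universal portfolio and the shrinking argument of Blum and Kalai (1999).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $Q^n$ for the $n$-fold product of $Q$. For measures, $P\le cQ$ means that $P(E)\le cQ(E)$ for all events $E$. The norm $\|\nu\|_{\mathrm{TV}}$ is half the total mass of $|\nu|$, and $\|\cdot\|$ is the Euclidean norm. A function or event on $\mathcal Z^n$ is *symmetric* if it is invariant under permutations of the coordinates. All functions, including the failure probabilities of learners, are assumed jointly measurable.

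## 2 Problem Setup

**Adaptive sources.** Let $\mathcal C$ be a nonempty convex set of probability measures on a measurable space $\mathcal Z$, closed in total variation. A *$\mathcal C$-source* is a sequence $Z=(Z_1,\dots,Z_n)$, adapted to a filtration $(\mathcal F_t)$, such that the conditional law $P_t$ of $Z_t$ given $\mathcal F_{t-1}$ belongs to $\mathcal C$. The filtration may contain hidden states, actions and the learner's earlier outputs. The *average law* of the source is the random measure
$$\bar P=\frac1n\sum_{t=1}^nP_t\in\mathcal C .$$

**Assumption 1 (Finite dimension).** *The affine hull of $\mathcal C$ has dimension at most $D$, where $D\ge1$.*

Under this assumption $\mathcal C$ is compact. We denote by $\lambda$ its uniform distribution, that is, normalized volume in its affine hull. We also set
$$L_n=D\log\big(e(1+n/D)\big),\qquad\text{so that}\qquad \binom{n+D}{D}\le e^{L_n}.$$

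**Examples.** A hidden Markov model with $d$ hidden states satisfies Assumption 1 with $D=d-1$. So does the sequence of states of a rank-$d$ MDP (Agarwal et al., 2020) under any history-dependent controller. Attaching labels through a fixed kernel does not increase the dimension.

The densities proportional to $1+a\cos z+b\sin z$ on the circle, with $a^2+b^2\le1$, form a family with $D=2$. They are not mixtures of finitely many fixed distributions. Otherwise two distinct densities with $a^2+b^2=1$ would use the same components and have bounded ratios, although they vanish at different points.

**Learners.** Fix a set of predictors $\mathcal H$, a comparator class $\mathcal H_0\subseteq\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. The risk and excess risk are
$$R_P(h)=\int\ell(h,z)\,dP(z),\qquad \mathcal E_P(h)=R_P(h)-\inf_{h_0\in\mathcal H_0}R_P(h_0).$$
They satisfy
$$|\mathcal E_P(h)-\mathcal E_Q(h)|\le2\|P-Q\|_{\mathrm{TV}}.\tag{1}$$
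We are given a possibly randomized learner $\mathsf A$ with the following property.

**Assumption 2 (I.i.d. rate).** *For all $Q\in\mathcal C$, $n\ge1$ and $u>0$, the output $h$ of $\mathsf A$ on a sample from $Q^n$ satisfies $\mathcal E_Q(h)\le\varepsilon(n,u)$ with probability at least $1-e^{-u}$.*

**Learning goal.** Given a sample from a $\mathcal C$-source, we seek a predictor with small $\mathcal E_{\bar P}$. For i.i.d. data this is the usual excess risk. We measure the cost of transferring arbitrary guarantees by the *price of adaptivity* $\Gamma_n(\mathcal C)$. It is the smallest $\Gamma\in[1,\infty]$ such that
$$\mathbb P(Z\in E)\le\Gamma\,\sup_{Q\in\mathcal C}Q^n(E)\quad\text{for all $\mathcal C$-sources and all symmetric events }E.\tag{2}$$

## 3 Algorithm and Performance Guarantees

We first compare shuffled adaptive samples with i.i.d. samples. We then describe the resulting reduction and apply it to three kinds of sources.

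### 3.1 Shuffled samples and i.i.d. mixtures

The comparison rests on a deterministic inequality, proved in Appendix A.1.

**Lemma 1 (Averaging over orderings).** *Let $\mathcal K$ be a nonempty compact convex set of dimension at most $D$, with uniform distribution $\lambda_{\mathcal K}$. Let $f_1,\dots,f_n$ be nonnegative affine functions on $\mathcal K$. Assign an arbitrary point $x[\sigma_1,\dots,\sigma_{t-1}]\in\mathcal K$ to each sequence of distinct indices, including the empty one. Then*
$$\frac1{n!}\sum_{\sigma}\prod_{t=1}^nf_{\sigma_t}\big(x[\sigma_1,\dots,\sigma_{t-1}]\big)\le\binom{n+D}{D}\int\prod_{j=1}^nf_j\,d\lambda_{\mathcal K},$$
*where the sum runs over the permutations of $[n]$.*

When $f_j(P)$ is the density of $P$ at the $j$-th data point, the left side is the likelihood of a shuffled adaptive sample. This yields part (a) of our main theorem, whose proof is in Appendix B.1.

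**Theorem 1.** *Under Assumption 1, every $\mathcal C$-source satisfies the following.*

*(a) For every symmetric $F:\mathcal Z^n\to[0,\infty)$,*
$$\mathbb E\,F(Z)\le\binom{n+D}{D}\int\mathbb E_{Q^n}[F]\,d\lambda(Q).$$

*(b) For every such $F$, every $Q\in\mathcal C$ and every $c\ge1$,*
$$\mathbb E\big[F(Z)\,\mathbf 1\{\bar P\le cQ\}\big]\le c^n\binom{n+D}{D}\,\mathbb E_{Q^n}[F].$$

*(c) Let $\eta=D/(n+D)$ and $Q^\star=(1-\eta)\bar P+\eta W$, where $W\sim\lambda$ is independent of the source. For every $F:\mathcal C\times\mathcal Z^n\to[0,\infty)$ that is symmetric in the sample,*
$$\mathbb E\,F(Q^\star,Z)\le e^{2L_n}\int\mathbb E_{Q^n}[F(Q,\cdot)]\,d\lambda(Q).$$

Part (a) gives $\Gamma_n(\mathcal C)\le\binom{n+D}{D}$. It holds with equality when $\mathcal C$ consists of all laws on $D+1$ letters, the source is a fixed string, and $F$ indicates that string's letter counts.

Part (a) alone does not identify the distribution that the sample resembles. Part (c) does: any guarantee for i.i.d. data from $Q$ holds for the shuffled sample with $Q^\star$ in place of $Q$, and $\|Q^\star-\bar P\|_{\mathrm{TV}}\le D/n$. This applies to estimation, testing and confidence sets as well as to prediction.

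As a by-product, apply (b) with $c=1$ to the rows of an $n\times n$ doubly stochastic matrix of rank $d$, with $F$ indicating that all observations differ. The permanent of the matrix is then at most $\binom{n+d-1}{d-1}n!/n^n$. Anari et al. (2021) proved a bound of this type in terms of the nonnegative rank.

### 3.2 SAL: shuffle and learn

The reduction makes a single call to $\mathsf A$.

> **Algorithm 1: Shuffle and Learn (SAL)**
>
> **Input:** observations $Z_1,\dots,Z_n$; learner $\mathsf A$.
> 1. Draw a uniformly random permutation $\sigma$ of $[n]$, independently of the source.
> 2. Run $\mathsf A$ on $(Z_{\sigma_1},\dots,Z_{\sigma_n})$ with fresh randomness.
>
> **Output:** the predictor $\widehat h$ returned by $\mathsf A$.

SAL does not use $\mathcal C$. If $\mathsf A$ takes the confidence level $u$ as an input, an upper bound on $D$ suffices to set it.

The shuffle cannot be omitted. A source that alternates between two distinct laws can be distinguished from every i.i.d. law, with exponentially small error, by comparing odd and even positions.

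### 3.3 Performance guarantees of SAL

Our general guarantee requires neither stationarity nor mixing. See Appendix B.2 for the proof.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. For every $\mathcal C$-source, with probability at least $1-\delta$,*
$$\mathcal E_{\bar P}(\widehat h)\le\varepsilon\big(n,\;2L_n+\log(1/\delta)\big)+\frac{2D}{n}.$$

For rates of the form $\sqrt{(V+u)/n}$ or $(V+u)/n$, the complexity $V$ is replaced by $V+O(D\log n)$. Thus adaptivity costs only a constant factor whenever $D\log n\lesssim V$.

#### 3.3.1 The case of low-rank Markov chains

Let $(X_t)_{t\ge0}$ be a Markov chain on a Polish space, with kernel $T$ and an arbitrary initial state. We observe $Z_t=o(X_t)$ for a fixed map $o$. The chain has *rank* at most $d$ if the measures $T(x,\cdot)$ span a space of dimension at most $d$. Its *mixing time* is
$$\tau=\min\Big\{t\ge1:\ \sup_{x,x'}\|T^t(x,\cdot)-T^t(x',\cdot)\|_{\mathrm{TV}}\le\tfrac12\Big\},$$
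which we assume finite. Let $\pi$ denote the stationary law of $Z_t$. The following result is proved in Appendix B.3.

**Corollary 1 (Additive cost of mixing).** *Suppose that $\mathsf A$ has rate $\varepsilon(n,u)=a\sqrt{(V+u)/n}$ for all distributions, and let $\epsilon,\delta\in(0,1/2)$. Then $\mathcal E_\pi(\widehat h)\le\epsilon$ with probability at least $1-\delta$, provided that*
$$n\ge C_a\,\frac{V+d\log(1/\epsilon)+\tau\big(d+\log(1/\delta)\big)}{\epsilon^2},\tag{3}$$
*where $C_a$ depends only on $a$.*

**Comparison with blocking.** Blocking requires $\widetilde O(\tau V/\epsilon^2)$ observations. For $d\le V$, the bound (3) saves a factor of $\min\{\tau,V/d\}$, up to logarithms. For hidden Markov models, uniform convergence bounds can also be derived by conditioning on the hidden states. Corollary 1 requires neither a finite hidden state nor uniform convergence.

#### 3.3.2 The case of online learning

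In round $t$, let $h_t$ be the output of SAL on $Z_1,\dots,Z_{t-1}$, with $h_1$ arbitrary. The source may see $h_t$ before choosing $P_t\in\mathcal C$. The learner then suffers $\ell(h_t,Z_t)$. The next bound is proved in Appendix B.4.

**Corollary 2 (Online mistake bound).** *Let Assumptions 1 and 2 hold with $\varepsilon(n,u)=a(V+u)/n$. Suppose that some $h^\star\in\mathcal H_0$ has $R_P(h^\star)=0$ for all $P\in\mathcal C$. Then, for $n\ge2$,*
$$\mathbb E\sum_{t=1}^n\ell(h_t,Z_t)\le C_a\,D\,(V+D\log n)\log n .$$

Aden-Ali et al. (2023) give learners with this i.i.d. rate for partial concept classes of VC dimension $V$ and for multiclass problems of one-inclusion density $V$. Neither setting has uniform convergence in general.

For example, consider an agent that moves through an unknown rank-$d$ MDP and is shown a deterministic expert's action after each decision. If the expert belongs to such a class, the agent disagrees with it $O(d(V+d\log n)\log n)$ times in expectation along a single trajectory.

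#### 3.3.3 The case of Gaussian perturbations

Infinite-dimensional families can be handled by approximation. Let $X_t=\theta_t+\xi_t\in\mathbb R^m$, where $\theta_t$ is $\mathcal F_{t-1}$-measurable, $\|\theta_t\|\le\rho$, and $\xi_t$ is a standard Gaussian vector independent of the past. Let $Z_t=(X_t,Y_t)$, where $Y_t$ is drawn from a fixed labelling kernel given $X_t$. Appendix B.5 establishes the following.

**Corollary 3 (Gaussian perturbations).** *Suppose that $\mathsf A$ has rate $\varepsilon(n,u)$ for all distributions with this labelling kernel. For $\delta\in(0,1/2)$, set $k=\lceil2\rho^2+\log(n/\delta)\rceil$ and $D=(2k+1)^m$. With probability at least $1-2\delta$,*
$$\mathcal E_{\bar P}(\widehat h)\le\varepsilon\big(n,\;2L_n+\log(1/\delta)\big)+\frac{2(D+1)}{n}.$$

For fixed $m$ and $\rho$, the overhead $L_n$ is polylogarithmic in $n/\delta$, however $\theta_t$ depends on the history.

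## 4 Establishing Optimality by Steering the Sample

An adaptive source can hold $D$ empirical counts within $O(1)$ of a target, whereas i.i.d. counts fluctuate by order $\sqrt n$. It can also choose the target after seeing part of the data. Each ability accounts for a factor of $n^{D/2}$ in the price of adaptivity.

### 4.1 Lower bounds on the price of adaptivity

Let $\mathcal C^+=\{P\otimes\mathrm{Unif}[0,1]:P\in\mathcal C\}$. This family attaches an independent continuous *tag* to each observation and has the same dimension as $\mathcal C$. The proof of the next theorem is in Appendix C.1.

**Theorem 3.** *Let $D\ge1$.*

*(a) If $\mathcal C$ consists of all laws on $D+1$ letters, then $\Gamma_n(\mathcal C^+)\ge\frac1{D+1}\binom{n+D}{D}$ for every $n$.*

*(b) Let $\mathcal C$ be any closed convex family whose dimension is at least $D$, and possibly infinite. There is $c>0$, depending on $\mathcal C$ and $D$, such that for all large $n$,*
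$$\Gamma_n(\mathcal C)\ge c\,n^{D/2}\qquad\text{and}\qquad\Gamma_n(\mathcal C^+)\ge c\,n^{D}.$$
*Both bounds are witnessed by events of probability at least $1/4$ under the adaptive source.*

Combined with Theorem 1, this answers the question in the introduction. The price $\Gamma_n(\mathcal C)$ is polynomially bounded if and only if $\mathcal C$ is finite-dimensional. If the dimension is exactly $D$, then
$$\log\Gamma_n(\mathcal C^+)=D\log n+O_{\mathcal C}(1).$$
These bounds concern reductions that must handle every symmetric failure event. A particular learning problem may have a smaller overhead.

### 4.2 A minimax lower bound for Markov chains

The next bound applies to all learners, including those that use the order of the data. It is proved in Appendix C.2.

**Theorem 4.** *There is a universal $c>0$ with the following property. Consider binary classification with a class of VC dimension $V$. Let $2\le d\le V$ and $\tau\ge1$ be integers, and let $\epsilon,\delta\in(0,c)$. Suppose that a learner attains $\mathcal E_\pi\le\epsilon$ with probability at least $1-\delta$ from $n$ steps of every stationary chain of rank at most $d$ and mixing time at most $\tau$. Then*
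$$n\ge c\,\frac{V+\tau\big(d+\log(1/\delta)\big)}{\epsilon^2}.$$

Empirical risk minimization has the rate required by Corollary 1. Hence (3) is optimal up to a constant whenever $\tau\ge\log(1/\epsilon)$ or $V\ge d\log(1/\epsilon)$, and up to a factor of $\log(1/\epsilon)$ otherwise.

## 5 Conclusion

We have characterized the convex families for which shuffling transfers all i.i.d. guarantees to adaptive data with polynomial overhead. They are the finite-dimensional ones, and the dimension is the optimal exponent. The reduction gives near-minimax rates for low-rank Markov chains and online mistake bounds without uniform convergence. It remains open whether the term $d\log(1/\epsilon)$ in (3) can be removed for all learners, and which exponent between $D/2$ and $D$ governs a given family without tags.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
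- Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Ahlswede, R. (1986). Arbitrarily varying channels with states sequence known to the sender. *IEEE Trans. Inf. Theory*.
- Anari, N., Charikar, M., Shiragur, K., and Sidford, A. (2021). The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*.
- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Arnon-Friedman, R. and Renner, R. (2015). de Finetti reductions for correlations. *J. Math. Phys.*
- Blanc, G. and Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- Blanchard, M. (2025). Agnostic smoothed online learning. *STOC*.
- Blanchard, M. and Kpotufe, S. (2025). Distributionally-constrained adversaries in online learning. arXiv:2506.10293.
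- Block, A., Rakhlin, A., and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. *COLT*.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- Brandão, F., Harrow, A., Lee, J., and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*.
- Christandl, M., König, R., and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.*
- Cover, T. (1991). Universal portfolios. *Mathematical Finance*.
- Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research*.
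- Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
- Lami, L. (2025). A doubly composite Chernoff–Stein lemma and its applications. arXiv:2510.06342.
- Lancien, C. and Winter, A. (2017). Flexible constrained de Finetti reductions and applications. *J. Math. Phys.*
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*.
- Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
- Rakhlin, A., Sridharan, K., and Tewari, A. (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.
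- Tang, J. and Polyanskiy, Y. (2023). Capacity of noisy permutation channels. *IEEE Trans. Inf. Theory*.
- Wu, C., Grama, A., and Szpankowski, W. (2023). Online learning in dynamically changing environments. *COLT*.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*
- Ziemann, I., Tu, S., Pappas, G., and Matni, N. (2024). Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. arXiv:2402.05928.

## A Technical Lemmas

### A.1 Proof of Lemma 1

For $S\subseteq[n]$, define $U(S)=\int\prod_{j\in S}f_j\,d\lambda_{\mathcal K}$, so that $U(\emptyset)=1$.

**Step 1: a one-step inequality.** We claim that for every nonempty $S$ and every $x\in\mathcal K$,
$$\sum_{j\in S}f_j(x)\,U(S\setminus\{j\})\le(|S|+D)\,U(S).\tag{4}$$
For $s\in[0,1)$, put
$$G(s)=\int\prod_{j\in S}f_j\big((1-s)y+sx\big)\,d\lambda_{\mathcal K}(y)=\int\prod_{j\in S}\big((1-s)f_j(y)+sf_j(x)\big)\,d\lambda_{\mathcal K}(y).$$
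The map $y\mapsto(1-s)y+sx$ sends $\mathcal K$ into itself and multiplies volume by $(1-s)^{\dim\mathcal K}$. Since the integrand is nonnegative, a change of variables gives
$$G(s)\le(1-s)^{-D}\,U(S).$$
Both sides equal $U(S)$ at $s=0$, so $G'(0)\le D\,U(S)$. The second expression for $G$ is a polynomial in $s$, with
$$G'(0)=\sum_{j\in S}f_j(x)\,U(S\setminus\{j\})-|S|\,U(S).$$
This proves (4).

**Step 2: induction.** We show that, for any assignment of points, the sum of the products over all orderings of $S$ is at most $(D+1)(D+2)\cdots(D+|S|)\,U(S)$. For $S=\emptyset$ both sides are $1$.

For nonempty $S$, let $x$ be the point assigned to the empty sequence, and group the orderings by their first index $j$. Once $j$ is fixed, the remaining points form an assignment for $S\setminus\{j\}$. By the induction hypothesis, the sum is at most
$$(D+1)\cdots(D+|S|-1)\sum_{j\in S}f_j(x)\,U(S\setminus\{j\}).$$
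Inequality (4) completes the induction. Taking $S=[n]$ and dividing by $n!$ proves the lemma. ∎

### A.2 Preliminary facts

**Lemma 2 (Densities).** *Under Assumption 1, there are a probability measure $\mu$ and densities $p=dP/d\mu$ such that, for every $z$, the map $P\mapsto p(z)$ is nonnegative and affine on $\mathcal C$. Moreover, for fixed $Q\in\mathcal C$ and $c\ge1$, there is a $\mu$-null set outside which $p\le cq$ holds simultaneously for all $P\in\mathcal C$ with $P\le cQ$.*

*Proof.* Choose an affine basis $B_0,\dots,B_k\in\mathcal C$, let $\mu$ be its average, and fix finite densities $b_i$. If $P=\sum_i\alpha_iB_i$, set $p=\sum_i\alpha_ib_i$. Each of the two claimed inequalities holds almost everywhere for a single $P$. It therefore holds outside one null set for a countable dense set of the relevant $P$, and then for all of them by continuity. Finally, redefine every $b_i$ to be zero on the null set where nonnegativity fails. ∎

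Call a source *deterministic* if each $P_t$ is a measurable function of $Z_1,\dots,Z_{t-1}$.

**Lemma 3 (Removing side information).** *Under Assumption 1, the law of $(P_t,Z_t)_{t\le n}$ for any $\mathcal C$-source is a mixture of the corresponding laws for deterministic $\mathcal C$-sources.*

*Proof.* Since $\mathcal C$ is a compact metric space, $P_t$ has a regular conditional law given $(P_s,Z_s)_{s<t}$. This law can be realized as a measurable function of those variables and an independent uniform seed (Kallenberg, 2002, Theorem 6.3 and Lemma 3.22). By the tower property, $Z_t$ has law $P_t$ given $P_t$ and $(P_s,Z_s)_{s<t}$. Generate the process in this way, and condition on the $n$ seeds. ∎

The next lemma is a volumetric version of the $\ell_1$ potential arguments used, for instance, by Liu et al. (2022).

**Lemma 4 (Potential bound).** *Let Assumption 1 hold, and let $P_1,\dots,P_n\in\mathcal C$ and $h_1,\dots,h_n\in\mathcal H$. If $\sum_{s<t}R_{P_s}(h_t)\le\beta$ for every $t$, then*
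$$\sum_{t=1}^nR_{P_t}(h_t)\le(1+\beta)(D+1)\log_2(n+1).$$

*Proof.* Equip the linear span of $\mathcal C$, whose dimension is at most $D+1$, with any Euclidean structure. Define the centrally symmetric convex bodies
$$\mathcal B_1=\operatorname{conv}(\mathcal C\cup-\mathcal C),\qquad\mathcal B_{t+1}=\mathcal B_t+[-P_t,P_t].$$
Let $r_t=\min\{r\ge0:P_t\in r\mathcal B_t\}\in(0,1]$, and let $v_t$ be the volume of the projection of $\mathcal B_t$ onto $P_t^\perp$.

Adding the segment lengthens every chord parallel to $P_t$ by $2\|P_t\|$, so $\operatorname{vol}\mathcal B_{t+1}=\operatorname{vol}\mathcal B_t+2\|P_t\|v_t$. By symmetry and convexity, the longest such chord of $\mathcal B_t$ passes through the origin, so $\operatorname{vol}\mathcal B_t\le2\|P_t\|v_t/r_t$. Therefore
$$\operatorname{vol}\mathcal B_{t+1}\ge(1+r_t)\operatorname{vol}\mathcal B_t\ge2^{r_t}\operatorname{vol}\mathcal B_t.$$
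Since $\mathcal B_{n+1}\subseteq(n+1)\mathcal B_1$, we get $\sum_tr_t\le(D+1)\log_2(n+1)$. Finally, the linear functional $P\mapsto R_P(h_t)$ is at most $1+\beta$ on $\mathcal B_t$, so $R_{P_t}(h_t)\le(1+\beta)r_t$. ∎

We also use two published results.

**Lemma 5 (McDiarmid's inequality for Markov chains; Paulin, 2015).** *Let $f$ be a function of $n$ consecutive states of a Markov chain on a Polish space, with mixing time $\tau$ as defined in Section 3.3.1. If changing one argument changes $f$ by at most $1/n$, then $\mathbb P(|f-\mathbb Ef|\ge s)\le2\exp(-2ns^2/(9\tau))$ for all $s>0$.*

**Lemma 6 (Agnostic lower bound; Anthony and Bartlett, 1999, Theorem 5.2).** *There is a universal $c_0>0$ such that the following holds for $\epsilon,\delta\in(0,c_0)$. Suppose that a binary class shatters $k\ge1$ points. Any learner that attains excess risk $\epsilon$ with probability $1-\delta$, for every distribution on these points and their labels, needs at least $c_0(k+\log(1/\delta))/\epsilon^2$ i.i.d. examples.*

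## B Analysis for SAL: Algorithm 1

### B.1 Proof of Theorem 1

All three claims are linear in the law of $(P_t,Z_t)_{t\le n}$. By Lemma 3, we may assume that the source is deterministic. We use the densities of Lemma 2.

**Step 1: symmetrizing the likelihood.** Fix $z\in\mathcal Z^n$ and a permutation $\sigma$. Let $P_t^\sigma$ be the law that the source chooses after observing $z_{\sigma_1},\dots,z_{\sigma_{t-1}}$, and let $\bar P^\sigma=\frac1n\sum_tP_t^\sigma$. For symmetric $F\ge0$ and any $G:\mathcal C\to[0,1]$, relabelling the integration variables gives
$$\mathbb E\big[F(Z)G(\bar P)\big]=\int F\,\Phi_G\,d\mu^n,\qquad\Phi_G(z)=\frac1{n!}\sum_\sigma G(\bar P^\sigma)\prod_{t=1}^np_t^\sigma(z_{\sigma_t}).\tag{5}$$

**Step 2: proving (a).** Take $G=1$. Apply Lemma 1 with $\mathcal K=\mathcal C$, the functions $f_j(P)=p(z_j)$ and the points $P_t^\sigma$. This gives
$$\Phi_1(z)\le\binom{n+D}{D}\int\prod_{j=1}^nq(z_j)\,d\lambda(Q).$$
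Substituting into (5) proves (a).

**Step 3: proving (b).** Take $G(P)=\mathbf 1\{P\le cQ\}$, and fix $z$ with all coordinates outside the null set of Lemma 2. It suffices to show that
$$\Phi_G(z)\le c^n\binom{n+D}{D}\prod_{j=1}^nq(z_j).\tag{6}$$
Suppose first that $q(z_j)=0$ for some $j$. Then $\bar P^\sigma\le cQ$ forces $p_t^\sigma(z_j)=0$ for all $t$, so $\Phi_G(z)=0$.

Otherwise, define the affine maps
$$v(P)=\Big(\frac{p(z_j)}{q(z_j)}\Big)_{j\in[n]},\qquad w(P)=\frac1n\sum_{j=1}^nv_j(P),$$
and the set
$$\mathcal K=\Big\{x\in\operatorname{span}v(\mathcal C):\ x\ge0,\ \frac1n\sum_{j=1}^nx_j=1\Big\}.$$
This set is compact and convex, and it contains the all-ones vector $v(Q)$. Its dimension is at most $D$, because the span has dimension at most $D+1$.

Put $x(P)=v(P)/w(P)$ if $w(P)>0$, and $x(P)=v(Q)$ otherwise. In both cases $x(P)\in\mathcal K$ and $v(P)=w(P)x(P)$. Whenever $\bar P^\sigma\le cQ$, the AM–GM inequality gives
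$$\prod_{t=1}^nw(P_t^\sigma)\le w(\bar P^\sigma)^n\le c^n.$$
Consequently,
$$\frac{\Phi_G(z)}{\prod_jq(z_j)}\le\frac{c^n}{n!}\sum_\sigma\prod_{t=1}^nx_{\sigma_t}(P_t^\sigma)\le c^n\binom{n+D}{D}\int\prod_{j=1}^nx_j\,d\lambda_{\mathcal K}(x)\le c^n\binom{n+D}{D}.$$
The second inequality is Lemma 1 for the coordinate functions on $\mathcal K$. The third holds because $\prod_jx_j\le1$ on $\mathcal K$, again by AM–GM. This proves (6).

**Step 4: proving (c).** Given the source, $Q^\star$ is uniform on $(1-\eta)\bar P+\eta\,\mathcal C$. This subset of $\mathcal C$ has $\lambda$-measure at least $\eta^D$, and each of its elements $Q$ satisfies $\bar P\le Q/(1-\eta)$. Hence, by (b),
$$\begin{aligned}\mathbb E\,F(Q^\star,Z)&\le\eta^{-D}\int\mathbb E\big[F(Q,Z)\,\mathbf 1\{\bar P\le Q/(1-\eta)\}\big]\,d\lambda(Q)\\&\le\eta^{-D}(1-\eta)^{-n}\binom{n+D}{D}\int\mathbb E_{Q^n}[F(Q,\cdot)]\,d\lambda(Q).\end{aligned}$$
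Since $\eta^{-D}(1-\eta)^{-n}=(1+n/D)^D(1+D/n)^n\le e^{L_n}$, the claim follows. ∎

### B.2 Proof of Theorem 2

Set $u=2L_n+\log(1/\delta)$. Let $F(Q,z)$ be the probability, over the randomness of SAL, that its output on $z$ satisfies $\mathcal E_Q(\widehat h)>\varepsilon(n,u)$. The shuffle makes $F$ symmetric in $z$. Shuffling also preserves $Q^n$, so Assumption 2 gives $\mathbb E_{Q^n}[F(Q,\cdot)]\le e^{-u}$ for all $Q\in\mathcal C$. By Theorem 1(c),
$$\mathbb P\big(\mathcal E_{Q^\star}(\widehat h)>\varepsilon(n,u)\big)\le e^{2L_n-u}=\delta.$$
The theorem follows from (1), since $\|Q^\star-\bar P\|_{\mathrm{TV}}\le\eta\le D/n$. ∎

### B.3 Proof of Corollary 1

Let $P^x$ be the law of $Z_1$ given $X_0=x$, and let $\mathcal C$ be the closed convex hull of these measures. The observations form a $\mathcal C$-source with $P_t=P^{X_{t-1}}$, and Assumption 1 holds with $D=d$. By stationarity, $\pi\in\mathcal C$.

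**Step 1: comparing $\bar P$ with $\pi$.** Put $w_t=P^{X_t}-\pi$, so that $\bar P-\pi=\frac1n\sum_{t=0}^{n-1}w_t$. The $w_t$ lie in a space of dimension at most $d$. By John's theorem, this space has a Euclidean norm with
$$\|\cdot\|_{\mathrm{TV}}\le\|\cdot\|\le\sqrt d\,\|\cdot\|_{\mathrm{TV}}.$$
We have $\|w_t\|_{\mathrm{TV}}\le1$. Moreover, $\mathbb E[w_{t+k}\mid X_t]$ is the conditional law of $Z_{t+k+1}$ minus $\pi$, so its total variation norm is at most $2^{-\lfloor k/\tau\rfloor}$. Hence
$$\mathbb E\langle w_t,w_{t+k}\rangle\le d\,2^{-\lfloor k/\tau\rfloor}.$$
Since $\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau$, expanding the square gives $\mathbb E\|\bar P-\pi\|^2\le4\tau d/n$.

Changing one state changes $\|\bar P-\pi\|_{\mathrm{TV}}$ by at most $1/n$. By Lemma 5, with probability at least $1-\delta/2$,
$$\|\bar P-\pi\|_{\mathrm{TV}}\le2\sqrt{\frac{\tau d}{n}}+3\sqrt{\frac{\tau\log(4/\delta)}{n}}.$$

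**Step 2: combining the bounds.** Apply Theorem 2 with confidence $\delta/2$, and use (1). With probability at least $1-\delta$,
$$\mathcal E_\pi(\widehat h)\le a\sqrt{\frac{V+2L_n+\log(2/\delta)}{n}}+\frac{2d}{n}+4\sqrt{\frac{\tau d}{n}}+6\sqrt{\frac{\tau\log(4/\delta)}{n}}.$$
Here $L_n/n=\log(e(1+x))/x$ with $x=n/d$. This function is decreasing, and it is at most any prescribed multiple of $\epsilon^2$ once $x\ge C\log(1/\epsilon)/\epsilon^2$ with $C$ large. Thus (3) makes each of the four terms at most $\epsilon/4$. ∎

### B.4 Proof of Corollary 2

For $t\ge2$, the randomness used to compute $h_t$ is independent of $(P_s,Z_s)_{s<t}$. Excess risk equals risk on $\mathcal C$, because $h^\star$ has zero risk there.

Apply Theorem 2 to the first $t-1$ observations with $\delta=n^{-2}$, and multiply by $t-1$. By a union bound, with probability at least $1-1/n$,
$$\sum_{s<t}R_{P_s}(h_t)\le\beta:=a(V+2L_n+2\log n)+2D\qquad\text{for all }t\le n.$$
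Since $\mathbb E\,\ell(h_t,Z_t)=\mathbb E\,R_{P_t}(h_t)$, Lemma 4 gives
$$\mathbb E\sum_{t=1}^n\ell(h_t,Z_t)\le1+(1+\beta)(D+1)\log_2(n+1).$$
The claim follows from $L_n=O(D\log n)$. ∎

### B.5 Proof of Corollary 3

**Step 1: a finite-dimensional approximation.** Let $\varphi$ be the standard Gaussian density, and let $e_k(s)=\sum_{j=0}^{2k}s^j/j!$. Even-degree Taylor polynomials of the exponential are positive on $\mathbb R$. Define
$$p_\theta(x)=\varphi(x)\,e^{-\|\theta\|^2/2}\,e^{\langle\theta,x\rangle},\qquad g_\theta(x)=\varphi(x)\,e^{-\|\theta\|^2/2}\,e_k(\langle\theta,x\rangle).$$
We have $|e^s-e_k(s)|\le2^{-2k-1}e^{2|s|}$ and, for $\|\theta\|\le\rho$, $\int\varphi(x)e^{2|\langle\theta,x\rangle|}\,dx\le2e^{2\rho^2}$. Therefore
$$\|p_\theta-g_\theta\|_{L^1}\le4^{-k}e^{2\rho^2}\le\delta/n.$$
Normalizing $g_\theta$ at most doubles this distance. Thus $\tilde p_\theta=g_\theta/\int g_\theta$ is within $\delta/n$ of $p_\theta$ in total variation.

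Each $\tilde p_\theta$ is $\varphi$ times a polynomial of degree at most $2k$. After labels are attached, the closed convex hull of these laws has dimension at most $(2k+1)^m=D$.

**Step 2: replacing the source.** By the argument of Lemma 3, we may assume that $\theta_t$ is a function of the earlier observations. Consider the source that uses the same functions, with $\tilde p_{\theta_t}$ in place of $p_{\theta_t}$. Theorem 2 applies to it.

Replacing one transition at a time shows that the two laws of $Z$ differ by at most $\delta$ in total variation. On every sample path, the two average laws differ by at most $\delta/n$. Hence the conclusion of Theorem 2 holds for the original source with an extra $\delta$ in the failure probability and, by (1), an extra $2/n$ in the excess risk. ∎

## C Analysis for the Lower Bounds

### C.1 Proof of Theorem 3

A uniform tag can be mapped measurably to any of the random objects used below.

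**Proof of (a).** Let the letters be $0,\dots,D$. There are $M=\binom{n+D}{D}$ possible vectors of letter counts. From each tag, extract a fair binary flag and an independent, uniformly random count vector. Let $E$ be the symmetric event that exactly one observation is flagged, and that its count vector equals the letter counts of the sample.

Let $\gamma>0$ be the probability that exactly one observation is flagged. Every i.i.d. law from $\mathcal C^+$ gives $E$ probability $\gamma/M$.

The adaptive source emits the letter $0$ up to and including the first flagged time $t$, and reads the attached count vector $Y$. If $Y_0\ge t$, it completes the sample so that the counts equal $Y$. Given exactly one flag, $t$ is uniform on $[n]$ and independent of $Y$. The source therefore achieves $E$ with probability
$$\gamma\,\frac{\mathbb E[Y_0]}{n}=\frac{\gamma}{D+1}.$$
The ratio of the two probabilities is $M/(D+1)$.

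**Proof of (b).** We proceed in four steps.

**Step 1: choosing controllable counts.** Fix affinely independent $B_0,\dots,B_D\in\mathcal C$. As $A$ ranges over events, the vectors $((B_i-B_0)(A))_{i\in[D]}$ span $\mathbb R^D$. Choose $D$ events whose vectors form a basis. The vectors of the atoms of the algebra they generate also span $\mathbb R^D$, so we can select disjoint events $A_1,\dots,A_D$ whose vectors form a basis.

Let $g(z)=(\mathbf 1_{A_j}(z))_{j\in[D]}$, so that $\|g\|\le1$, and let $S_t=\sum_{s\le t}g(Z_s)$. The map $P\mapsto\int g\,dP$ is an affine bijection from $\operatorname{conv}\{B_0,\dots,B_D\}$ onto a full-dimensional simplex. This simplex contains a closed ball with some center $x_0$ and radius $2r>0$. For $x$ in the ball, let $P^x$ be its preimage. Set $b=\lceil8/r^2\rceil$.

**Step 2: steering.** We claim that if $\|y-x_0\|\le r$ and $N>b$, some $\mathcal C$-source satisfies
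$$\mathbb P\big(\|S_N-Ny\|\le2b\big)\ge3/4.\tag{7}$$
We use a re-solving rule of the kind studied by Jasin (2014). Let $a_t=(Ny-S_t)/(N-t)$, so that $a_0=y$. Let $\nu$ be the first time that $\|a_t-y\|>r$, capped at $N-b$. Draw $Z_{t+1}$ from $P^{a_t}$ for $t<\nu$, and from $P^{x_0}$ afterwards.

For $t<\nu$,
$$a_{t+1}-a_t=\frac{a_t-g(Z_{t+1})}{N-t-1}.$$
These increments have conditional mean zero and conditional second moment at most $(N-t-1)^{-2}$. Hence
$$\mathbb E\|a_\nu-y\|^2\le\sum_{j\ge b}j^{-2}\le\frac2b\le\frac{r^2}4.$$
By Markov's inequality, $\|a_\nu-y\|\le r$ with probability at least $3/4$. On that event, $\nu=N-b$ and $\|a_\nu\|\le1$, so $\|Ny-S_{N-b}\|\le b$. The last $b$ steps add at most $b$, which proves (7).

**Step 3: the bound without tags.** Let $E=\{\|S_n-nx_0\|\le2b\}$. By (7), some source gives $E$ probability at least $3/4$.

Under any i.i.d. law, the counts $k_1,\dots,k_D$ of $A_1,\dots,A_D$ and the remaining count $k_0$ are multinomial. The event $E$ allows at most $(4b+1)^D$ count vectors. The ball of Step 1 lies in $\{x\ge0:\sum_jx_j\le1\}$, so for large $n$ each of these vectors has all $k_j\ge rn$.

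The probability of a given count vector is largest when the cell probabilities are $k_j/n$. By Stirling's formula, it is at most
$$\frac{n!}{n^n}\prod_{j=0}^D\frac{k_j^{k_j}}{k_j!}\le e\sqrt n\,(rn)^{-(D+1)/2}.$$
Thus $\sup_QQ^n(E)=O(n^{-D/2})$.

**Step 4: the bound with tags.** From the $t$-th tag, extract independent variables $\alpha_t$ and $Y_t$, where $\alpha_t$ is uniform on $[0,1]$ and $Y_t$ is uniform on the ball of radius $r/4$ around $x_0$. Let $J$ be the index minimizing $\alpha_t$, and define the symmetric event
$$E=\big\{J\text{ is unique and }\|S_n-nY_J\|\le2b\big\}.$$
Under an i.i.d. law from $\mathcal C^+$, the vector $Y_J$ is uniform on its ball and independent of $S_n$. Comparing volumes shows that $E$ has probability at most $(8b/(rn))^D$.

The adaptive source uses $P^{x_0}$ for the first $n_1=\lceil n/2\rceil$ steps. Let $J'$ minimize $\alpha_t$ over these steps, and put
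$$N=n-n_1\ge n/3,\qquad y=\frac{nY_{J'}-S_{n_1}}{N}.$$
Then
$$\|y-x_0\|\le\frac{3r}4+\frac{\|S_{n_1}-n_1x_0\|}{N},$$
which is at most $r$ with probability $1-O(1/n)$ by Chebyshev's inequality. In that case, the source applies Step 2 to the remaining $N$ steps with target $y$. Otherwise it continues with $P^{x_0}$.

Conditionally on all the $\alpha_t$, this achieves $\|S_n-nY_{J'}\|\le2b$ with probability at least $3/4-O(1/n)$. Since $\mathbb P(J=J')\ge1/2$, the event $E$ has probability at least $1/4$ for large $n$. ∎

### C.2 Proof of Theorem 4

An i.i.d. sequence is a chain of rank one and mixing time one. Hence Lemma 6 gives $n\ge c_0V/\epsilon^2$.

For the second term, fix $k=\lfloor d/2\rfloor$ shattered points, and let $\pi$ be any distribution on the $2k$ labelled examples. Consider the chain that redraws its state from $\pi$ with probability $1/\tau$ and otherwise stays in place. Its rank is at most $2k\le d$. Its mixing time is at most $\tau$, because $(1-1/\tau)^\tau\le1/2$.

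A stationary trajectory of length $n$ can be simulated from $1+B$ i.i.d. examples, where $B\sim\mathrm{Bin}(n-1,1/\tau)$. Since $\mathbb E\,e^B\le e^{2n/\tau}$,
$$\mathbb P\big(B>2n/\tau+\log(1/\delta)\big)\le\delta.$$
The assumed learner therefore yields an i.i.d. learner with failure probability at most $2\delta$ that uses at most $1+2n/\tau+\log(1/\delta)$ examples. By Lemma 6,
$$1+\frac{2n}\tau+\log\frac1\delta\ge c_0\,\frac{k+\log(1/(2\delta))}{\epsilon^2}.$$
For $\epsilon$ and $\delta$ below a universal constant, $1+\log(1/\delta)$ is at most half the right side. Thus $n\ge c'\tau(d+\log(1/\delta))/\epsilon^2$ for a universal $c'>0$. Averaging the two lower bounds proves the theorem. ∎
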